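\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}

\title{A greedy proof of the $5/4$ bound for stretched coupled-tasks
on quasi split graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giroudeau, K\"onig, Darties and Simonin gave a $5/4$-approximation for the
makespan of stretched coupled-tasks on one processor when the compatibility
graph is a quasi split graph. Their algorithm computes a maximum flow and a
maximum matching. We show that neither is needed: filling the idle times
greedily, pairs first, achieves the same ratio, and the proof is a short count
that relies on no outside result. We also derive their inapproximability bound
for $1$-stage bipartite graphs from a smaller reduction.

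\noindent\textbf{Keywords:} coupled-task, compatibility graph, greedy
algorithm, approximation.
\end{abstract}

\section{Introduction, earlier work, model}

A radar sends a pulse, waits for a prescribed time, and then records the echo.
The coupled-tasks of \citet{Shapiro} describe such jobs: two sub-tasks
separated by an exact delay. The processor may serve other tasks during the
delay, provided the sensors do not interfere, and a compatibility graph records
when this is allowed. \citet{Khatami} survey the area. For \emph{stretched}
tasks, whose two sub-tasks and delay have the same length, \citet{Darties}
studied chains, stars and bipartite graphs. \citet{GKDS} then treated quasi
split graphs. Their main algorithmic result is a $5/4$-approximation, obtained
from a maximum flow followed by a maximum matching and analysed by describing a
worst-case configuration. We know of no other proof of this ratio.

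Our main result, Theorem~\ref{thm:main}, obtains the ratio from a single greedy
rule. Two facts suffice: the rule hides in idle times at least half as many
tasks as an optimal schedule does, and the tasks it leaves alone at the end are
pairwise incompatible. The first fact adapts the argument of \citet{Dawande} for
filling knapsacks one after another, and the second is the usual property of a
maximal matching. The way we count the tasks of an optimal schedule comes from
\citet{GKDS}. Theorem~\ref{thm:hard}, which is independent of
Theorem~\ref{thm:main}, reproves the inapproximability bound of that paper
without its auxiliary tasks. We do not revisit its $\mathcal{NP}$-completeness
proof for quasi split graphs or its results under $\mathcal{ETH}$.

\medskip
Each task $x$ has a positive integer \emph{stretch factor} $\alpha(x)$. Its
\emph{span} consists of three consecutive half-open intervals of length
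$\alpha(x)$: a sub-task $a_x$, an idle \emph{window}, and a sub-task $b_x$. In a
schedule, all sub-tasks are disjoint, and two spans may overlap only if their
tasks are adjacent in the compatibility graph $G_c=(V,E)$. We minimize the
makespan $C_{max}$, and write $C^*_{max}$ for its optimal value. By convention,
a non-oriented edge joins tasks with equal stretch factors, and an arc from $x$
to $y$ requires $3\alpha(x)\le\alpha(y)$.

Two tasks can overlap in only two ways \citep[Remark~1]{Darties}. Indeed, if $x$
starts during the span of $y$, then $a_x$ lies in the window of $y$, and there
are two positions for $b_x$.
\begin{itemize}
\item If $b_x$ also lies in that window, then $3\alpha(x)\le\alpha(y)$, and we
say that $x$ is \emph{packed} into $y$.
\item Otherwise $b_y$ lies in the window of $x$. Then $\alpha(x)=\alpha(y)$, and
$a_y,a_x,b_y,b_x$ run without a gap for $4\alpha(x)$ time units. We call this a
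\emph{pair}. As a pair has no idle time, a third task can overlap it only by
having both members packed into it.
\end{itemize}

We consider two classes of graphs. In both, $V=X\cup Y$, the set $Y$ is
independent, and all edges between $X$ and $Y$ are arcs towards $Y$. The graph
is \emph{$1$-stage bipartite} if $X$ is independent too. It is a \emph{quasi
split graph} if it is connected and $X$ induces a connected, non-complete,
non-oriented graph $G_X$; all $X$-tasks then have the same stretch factor. We
write $\#(Z)$ for the number of distinct stretch factors in a set $Z$ of tasks.

\section{Inapproximability and approximation results}

An instance of \textsc{Max-3DM-2} consists of disjoint sets $A,B,C$ of size $n$
and a set $T\subseteq A\times B\times C$ of $2n$ triplets, with every element in
exactly two triplets. The goal is a largest \emph{matching}, that is, a set of
disjoint triplets. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time
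algorithm guarantees a fixed fraction greater than $140/141$ of the optimum
\citep{Chlebik}.

\begin{theorem}\label{thm:hard}
Let $0<\rho<1$, and assume that no polynomial-time algorithm for
\textsc{Max-3DM-2} guarantees a fixed fraction greater than $\rho$ of the
optimum. Then $C_{max}$ has no polynomial-time $\lambda$-approximation for any
constant $\lambda<1+\frac{2}{37}(1-\rho)$, even on $1$-stage bipartite graphs
with $\#(X)=2$, $\#(Y)=1$, all $X$-degrees equal to $2$ and all $Y$-degrees
equal to $3$. In particular, the ratio $\frac{21-\rho}{20}$ is excluded, and so
is $1+\frac1{2820}$ if $\mathcal P\ne\mathcal{NP}$.
\end{theorem}

\begin{proof}
The graph joining intersecting triplets has maximum degree at most $3$. Its
$K_4$ components can be solved exactly and set aside, so we assume that there
are none. By the theorem of \citet{Brooks}, a graph of maximum degree at most
$3$ without a $K_4$ component is $3$-colourable. Hence the optimum $k^*$ is at
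least $2n/3$.

Fix an integer $q\ge1$ and let $G_c$ be the incidence graph of the instance,
with $X=A\cup B\cup C$ and $Y=T$. The stretch factor is $q$ on $A\cup B$, $q+1$
on $C$, and $6q$ on $T$. The window of a triplet $(a,b,c)$ can hold $a$ and $b$
together, or $c$, but not $c$ with another task. (A triplet that takes two small
jobs or one large job is a device of \citet{LST}.) The spans of the $Y$-tasks
and of the unpacked $X$-tasks are disjoint, and the former have total length
$36qn$.

Given a maximum matching, pack into each of its triplets the corresponding
$C$-element. Each element of $A\cup B$ belongs to a triplet outside the
matching; pack it there. Only $n-k^*$ tasks of $X$ remain, so
\[
C^*_{max}\le 36qn+3(q+1)(n-k^*)\le 3(q+1)(13n-k^*).
\]

Conversely, take a schedule with $u$ unpacked $X$-tasks, $u_C$ of them in $C$.
Exactly $n-u_C$ triplets hold their $C$-element. If two of these intersect, they
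do so in an unpacked element of $A\cup B$. Discarding one triplet for each such
element leaves a matching of size $k\ge n-u$, and
\[
C_{max}\ge 36qn+3qu\ge 3q(13n-k).
\]

With $\mu=\lambda(1+1/q)$, a $\lambda$-approximation therefore gives
$13n-k\le\mu(13n-k^*)$, that is,
\[
k^*-k\le(\mu-1)(13n-k^*)\le\tfrac{37}{2}(\mu-1)k^*.
\]
For a large enough constant $q$ we have $\frac{37}{2}(\mu-1)<1-\rho$, contrary
to the assumption. The last sentence of the theorem follows from
$\frac1{20}<\frac2{37}$ and the value $\rho=\frac{140}{141}$.
\end{proof}

We turn to the main result. \citet{GKDS} state it for $\#(Y)=1$, a restriction
that the proof does not use.

\begin{theorem}\label{thm:main}
For stretched coupled-tasks whose compatibility graph is a quasi split graph, a
schedule with $C_{max}\le\frac54C^*_{max}$ can be found greedily in
$O(|V|\,|E|)$ steps.
\end{theorem}

\begin{proof}
Take the common stretch factor of the $X$-tasks as the unit of time. In any
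schedule, the $X$-tasks form disjoint \emph{blocks}: pairs, of length $4$, and
\emph{singles}, of length $3$. The spans of the $Y$-tasks are disjoint and have
total length $S=3\sum_{y\in Y}\alpha(y)$. Each block is either packed into a
$Y$-task or outside all these spans.

\medskip\noindent\textbf{Algorithm:}
run the $Y$-tasks back to back. Call the window of $y$ \emph{open} to the
neighbours of $y$, and regard the time after $S$ as a last, unbounded window,
open to all of $X$. Fill the windows in turn, from left to right and without
gaps, each with unplaced tasks to which it is open:
\begin{enumerate}
\item place pairs of adjacent tasks as long as possible;
\item then place singles as long as possible.
\end{enumerate}
The schedule is feasible, and each window takes one pass over the edges and one
over the vertices.

\medskip\noindent\textbf{Analysis:}
suppose the algorithm packs $k$ tasks into $Y$-tasks and puts $u$ singles in the
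last window. There a task costs $2$, plus $1$ if it is a single, so
\[
C_{max}=S+2(|X|-k)+u.
\]
Fix an optimal schedule, with $p$ pairs and $r$ singles packed, and $m$ pairs
and $s$ singles outside. Then
\[
|X|=2p+r+2m+s,\qquad S\ge 3(4p+3r),\qquad C^*_{max}\ge S+4m+3s.
\]
We need two inequalities.

\smallskip
(a) $u\le p+r+m+s$. By Step~1, no two singles of the last window are adjacent.
So each block of the optimal schedule contains at most one of them.

\smallskip
(b) $2k\ge 2p+r$. Call a task \emph{missed} if the optimal schedule packs it
into a $Y$-task and the algorithm does not. Fix $y\in Y$, and keep only the
missed tasks in its window in the optimal schedule. They form $i$ pairs and $j$
singles, with $4i+3j\le\alpha(y)$, and they all remain available while the
algorithm fills $y$. Hence Step~1 cannot stop before placing $i$ pairs. These
leave at least $3j$ free units, and each further task uses at most $3$, so
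Step~2 cannot stop before $j$ further tasks have been placed. The algorithm thus
packs at least $2i+j$ tasks into $y$. Summing over $y$, at most $k$ tasks are
missed. Each of the $2p+r$ tasks packed in the optimal schedule is either missed
or packed by the algorithm, which gives (b).

\smallskip
Substituting (a) and (b), and using $3p+2r\le S/4$, we conclude that
\[
C_{max}\le S+3p+2r+5m+3s\le\tfrac54(S+4m+3s)\le\tfrac54C^*_{max}.\qedhere
\]
\end{proof}

\noindent\textbf{Tightness:}
let $G_X$ be a path $v_1,\dots,v_{2h}$ with a leaf $w_i$ attached to each $v_i$,
all of stretch factor $1$. Add one $Y$-task of stretch factor $4$, adjacent to
$v_1$ and $v_2$. The algorithm packs the pair $v_1v_2$ and may then choose
$v_3v_4,\dots,v_{2h-1}v_{2h}$, for a makespan of $10h+8$. Running all pairs
$v_iw_i$ after the $Y$-task takes $8h+12$ units in total. The ratio of these two
values tends to $5/4$.

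\medskip\noindent\textbf{The flow algorithm:}
the same count proves the guarantee of the algorithm of \citet{GKDS}. That
algorithm packs as many singles as possible, hence at least $p+r$, since keeping
one task from each packed block of the optimal schedule is a feasible choice.
This gives (b). It then pairs the other tasks by a maximum matching, which gives
(a).

\end{document}
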